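\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hmargin=3cm,vmargin=2.5cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\ls}{\leqslant}
\newcommand{\gs}{\geqslant}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{u^\dagger}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\per}{\operatorname{Per}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\D}{\mathrm D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\scal}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Convergence of level-sets in total variation regularization without a source condition}
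\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iglesias, Mercier and Scherzer \cite{IMS} proved Hausdorff convergence of the level-sets of total variation regularized solutions of planar linear inverse problems. They assume a source condition, and a noise level $\delta$ at most proportional to the parameter $\alpha$. We remove the source condition for a class of elliptic operators that smooth by $s\ls1$ derivatives, which contains the linear and circular Radon transforms. For every bounded, compactly supported image of finite variation, convergence holds at all but countably many levels if $\delta=o(\alpha^{(1+s)/(1+2s)})$. For piecewise constant images with Lipschitz level-sets we obtain the rate $\delta^{1/(1+s)}$ in Hausdorff distance. Away from the boundary of the domain, both results extend to white noise. The parameter choice is necessary, the rate is minimax optimal, and the convergence theorem fails for every elliptic operator with $s>1$. The proof rests on a maximum principle for total variation minimization with a negative Sobolev data term.
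\end{abstract}

\section{Introduction}
We consider the recovery of a function $\ud$ from a noisy version $f+w$ of the data
\[ f=A\ud . \]
The operator $A:L^2(\Omega)\to L^2(\Sigma)$ is linear and bounded, and $\Omega$ is the plane or a bounded Lipschitz domain in it. The reconstruction minimizes
\begin{equation}\label{eq:primal}
\tfrac12\|Au-f-w\|^2+\alpha J(u),\qquad u\in L^2(\Omega),
\end{equation}
where $J$ depends on the boundary condition:
\begin{itemize}
\item in the full space and Dirichlet problems, $J(u)=\TV(u)$ is the variation in $\R^2$ of $u$ extended by zero;
\item in the Neumann problem, $J(u)$ is the variation of $u$ in the open set $\Omega$.
\end{itemize}

Extending a result of Chambolle, Duval, Peyr\'e and Poon \cite{CDPP} on denoising, Iglesias, Mercier and Scherzer \cite[Theorem 2]{IMS} showed that the boundaries of almost all level-sets of the minimizers converge in Hausdorff distance along a subsequence. They require $\|w\|/\alpha$ to stay below an explicit constant, and they use the source condition of Burger and Osher \cite{BO},
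\begin{equation}\label{eq:source}
\mathcal R(A^*)\cap\partial J(\ud)\neq\emptyset .
\end{equation}
Source conditions also underlie the later results on higher dimensions \cite{IM20}, imperfect operators \cite{BKR} and uniform boundedness \cite{BIM}. A nondegenerate version gives smooth convergence of finitely many shapes \cite{DDP}. Yet \eqref{eq:source} excludes the characteristic function of a square, whatever $A$ is \cite{CDPP}. The closest result without it is due to Iglesias and Mercier \cite{IM21} and concerns denoising, either of characteristic functions or of general noiseless data. Rates for level-sets are known in measure for an anisotropic total variation \cite{HW}, and in Hausdorff distance for denoising with a fractional Laplacian \cite{IM22}.

Our goal is to remove \eqref{eq:source} for ill-posed problems such as tomography, where the objects to be found often have corners and junctions. For the Radon transform, and for the circular Radon transform treated in \cite{IMS}, we prove that the level-sets of \emph{every} bounded, compactly supported $\ud$ of finite variation are recovered in Hausdorff distance as soon as $\alpha\to0$ and $\|w\|^{4/3}/\alpha\to0$. Lipschitz inclusions are recovered at the optimal rate $\|w\|^{2/3}$.

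The following formal computation, which is not part of the proofs, explains why. Suppose that $A^*A=(-\Delta)^{-s}$ on $\R^2$ with $0<s<1$, and that $w=0$. The minimizer solves $u+\alpha(-\Delta)^sv=\ud$ with $v\in\partial\TV(u)$. An upper level-set $E$ of $u$ satisfies $\int_Ev=\per(E)$, while its translates satisfy $\int_{E+y}v\ls\per(E)$. Hence
\[
\int_E(\ud-u)=c\,\alpha\int_{\R^2}\Big(\per(E)-\int_{E+y}v\Big)\frac{\dd y}{|y|^{2+2s}}\gs0 ,
\]
so $u$ cannot exceed the maximum of $\ud$. We prove a local and asymptotic form of this principle. It takes the place of the uniform density estimates of \cite{CDPP,IMS}.

Several ingredients come from elsewhere. Carlier and Poon \cite{CP} proved a maximum principle for the total variation with a Wasserstein data term. Pairs of opposite inner variations were used by Valkonen \cite{Val} and by Chambolle and \L asica \cite{CL} to study jump sets. We also use De Giorgi's iteration, the blow-up method for a priori bounds \cite{GS,PQS}, and local estimates with a remainder in a weak norm in the manner of \cite{NS}.

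\paragraph{Structure of the paper.}
Section \ref{sec:dual} introduces the operators and noise models, and localizes the optimality condition. Section \ref{sec:conv} states the main results and reduces them to a local maximum principle, which is proved in Section \ref{sec:max}. Section \ref{sec:ex} gives examples and shows that the order $s=1$, the parameter choice and the rate are sharp. Standard tools are listed in the appendix.

\subsection{Notation and spaces}
Functions on $\Omega$ are extended by zero, and their suprema and infima are essential ones. We write $\|\cdot\|$ for the norm of $L^2(\Sigma)$ and $\|\cdot\|_p$ for that of $L^p(\R^2)$. The Sobolev and H\"older--Zygmund spaces on $\R^2$ are $H^t$ and $C^t_*$. The measure $|Du|$ is taken on $\Omega$ in the Neumann case and on $\R^2$ otherwise, so that its mass is $J(u)$. For $\varphi\in L^2(\Omega)$, the Sobolev, trace and Poincar\'e inequalities \cite{AFP} give
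\begin{equation}\label{eq:sob}
\|\varphi\|_2\ls C\TV(\varphi),\qquad\text{and}\qquad \TV(\varphi)\ls C\Big(J(\varphi)+\Big|\int\varphi\,\Big|\Big)\ \text{ if $\Omega$ is bounded}.
\end{equation}
So there is $r_\Omega>0$ such that $\|\varphi\|_2\ls CJ(\varphi)$ whenever $\varphi$ vanishes outside a ball of radius $r_\Omega$.

The class $S^m$ consists of the symbols with $|\partial_x^\beta\partial_\xi^\gamma p(x,\xi)|\ls C_{\beta\gamma}(1+|\xi|)^{m-|\gamma|}$ on $\R^2\times\R^2$, and $\Psi^m$ of the operators $p(x,\D)$. Fix a radial $\psi\in C_c^\infty(B(0,2))$ equal to one on $B(0,1)$. The Littlewood--Paley blocks are $\Delta_0=\psi(\D)$ and $\Delta_j=\psi(2^{-j}\D)-\psi(2^{1-j}\D)$ for $j\gs1$.

We fix a compact set $K\subset\Omega$ and a number $M$, and take exact solutions in
\[ \mathcal C:=\{\ud \mid \supp\ud\subset K,\ \|\ud\|_\infty+\TV(\ud)\ls M\}. \]
Constants $c,C>0$ may depend on $A,\Omega,K,M$ and on fixed cut-off functions. They do not depend on $\ud\in\mathcal C$, $\alpha$ or $w$.

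\section{Elliptic operators, noise and dual solutions}\label{sec:dual}

\begin{definition}\label{def:ell}
The operator $A$ is \emph{elliptic of order} $s>0$ if the following hold.
\begin{itemize}
\item $\|Au\|\gs c\|u\|_{H^{-s}}$ for all $u\in L^2(\Omega)$.
\item $A^*Au=(Nu)|_\Omega$ for some $N\in\Psi^{-2s}$ with symbol $(1-\psi(\xi))/q(x,\xi)$ modulo $S^{-2s-1}$. Here $q$ is even and homogeneous of degree $2s$ in $\xi$, and $c|\xi|^{2s}\ls q(x,\xi)\ls C|\xi|^{2s}$.
\end{itemize}
It is \emph{of L\'evy type} if moreover $s\ls1$ and there are nonnegative measures $\mu_x$ with
\begin{equation}\label{eq:levy}
q(x,\xi)=\int_{\mathbb S^1}|\xi\cdot\omega|^{2s}\dd\mu_x(\omega).
\end{equation}
\end{definition}

The uniform measure gives a multiple of $|\xi|^{2s}$. By a linear change of variables, \eqref{eq:levy} also holds for $q=(a(x)\xi\cdot\xi)^s$ with $a(x)$ positive definite.

From now on $A$ is elliptic of order $s$, and $Q\in\Psi^{2s}$ is a parametrix of $N$. The symbol of $Q$ is $(1-\psi)q$ modulo $S^{2s-1}$. Since $\|Au\|^2=\scal{Nu}{u}\ls C\|u\|_{H^{-s}}^2$, the operator $A$ has a bounded extension $\bar A:H^{-s}\to L^2(\Sigma)$. If $\Omega$ is bounded, we precompose $\bar A$ with multiplication by some $\chi_0\in C_c^\infty(\R^2)$ equal to one near $\overline\Omega$.

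We take $\alpha\ls1/3$ and allow two kinds of noise, each with a \emph{noise level} $\delta\ls1$:
\begin{itemize}
\item \emph{Deterministic noise}: $w\in L^2(\Sigma)$ and $\|w\|\ls\delta$.
\item \emph{White noise}, for bounded $\Omega$: $(\scal wp)_{p\in L^2(\Sigma)}$ is a centred Gaussian process with covariance $\sigma^2\scal{p}{p'}$, and $\delta:=\sigma|\log\alpha|^{1/2}$.
\end{itemize}
The relevant length scale and the relative size of the noise are
\[ h:=\alpha^{1/(1+2s)},\qquad \nu:=\delta/h^{1+s}. \]
The noise enters through the distribution $b$ given by $\scal b\varphi:=\scal{w}{\bar A\varphi}$.

\begin{lemma}\label{lem:noise}
For deterministic noise, and with probability at least $1-2\alpha$ for white noise,
\begin{equation}\label{eq:blocks}
\|\Delta_jb\|_\infty\ls C\delta\,2^{(1-s)j}\big(1+j/|\log\alpha|\big)^{1/2}\quad\text{for all }j\gs0 .
\end{equation}
In that case
\begin{equation}\label{eq:split}
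\sum_{2^jh\ls1}2^{2sj}\|\Delta_jb\|_\infty+\frac1\alpha\sum_{2^jh>1}2^{-j}\|\Delta_jb\|_\infty\ls C\nu .
\end{equation}
\end{lemma}
\begin{proof}
The kernel $k_j$ of $\Delta_j$ satisfies $\|k_j\|_{H^{-s}}\ls C2^{(1-s)j}$, which settles the deterministic case. For white noise, $\Delta_jb(x)$ is Gaussian with standard deviation at most
\[ C\sigma\|\chi_0k_j(x-\cdot)\|_{H^{-s}}\ls C\sigma2^{(1-s)j}(1+|x|)^{-3}. \]
Take $p=j+|\log\alpha|$. Bernstein's inequality $\|\Delta_jb\|_\infty\ls C2^{2j/p}\|\Delta_jb\|_p$ gives $(\mathbb E\|\Delta_jb\|_\infty^p)^{1/p}\ls C\sigma2^{(1-s)j}\sqrt p$. By Markov's inequality, the $j$-th bound in \eqref{eq:blocks} fails with probability at most $\exp(-p)$. These probabilities sum to at most $2\alpha$. Finally, \eqref{eq:split} follows by summation.
\end{proof}

In the white noise case we only consider realizations satisfying \eqref{eq:blocks}. For $j\gs1$, the function $\Delta_jb$ is the divergence of a field bounded by $C2^{-j}\|\Delta_jb\|_\infty$, so
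\begin{equation}\label{eq:pair}
\Big|\int\varphi\,\Delta_jb\Big|\ls C2^{-j}\|\Delta_jb\|_\infty\TV(\varphi).
\end{equation}
Thus $\scal b\varphi=\sum_j\int\varphi\,\Delta_jb$ is defined for all $\varphi\in L^2(\Omega)$ of finite variation. Dropping a constant, we read \eqref{eq:primal} in both models as
\begin{equation}\label{eq:primal2}
\tfrac12\|A(u-\ud)\|^2-\scal{b}{u-\ud}+\alpha J(u).
\end{equation}

\begin{lemma}\label{lem:energy}
The functional \eqref{eq:primal2} has a unique minimizer $u$. Put $e:=u-\ud$ and $v:=(b-Ne)/\alpha$. For all $\varphi\in L^2(\Omega)$ of finite variation,
\begin{equation}\label{eq:opt}
J(u)\ls J(u-\varphi)+\scal v\varphi,\qquad |\scal v\varphi|\ls J(\varphi).
\end{equation}
We always have $\|e\|_{H^{-s}}\ls C\alpha^{-3/s}$, and $\|e\|_{H^{-s}}\ls C(\sqrt\alpha+\nu)$ if $\nu$ is small enough. For deterministic noise, $\|e\|_{H^{-s}}^2+\alpha\TV(u)\ls C(\alpha+\delta^2)$.
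\end{lemma}
\begin{proof}
Any $u$ with energy at most that of $\ud$ satisfies
\[ c\|e\|_{H^{-s}}^2+\alpha J(u)\ls\alpha M+\scal be . \]
For deterministic noise $|\scal be|\ls C\delta\|e\|_{H^{-s}}$, and all the bounds follow. For white noise, \eqref{eq:sob} and \eqref{eq:pair} give, for every $i\gs0$,
\[
|\scal be|\ls C\|e\|_{H^{-s}}\sum_{j\ls i}2^{sj}\|\Delta_jb\|_\infty+C\big(J(u)+M+\|e\|_{H^{-s}}\big)\sum_{j>i}2^{-j}\|\Delta_jb\|_\infty .
\]
The term with $J(u)$ is absorbed if $2^i$ is a large multiple of $\alpha^{-2/s}$, which gives the first bound. For small $\nu$ it is also absorbed if $2^i\ls1/h<2^{i+1}$, and \eqref{eq:split} gives the second bound.

A minimizing sequence therefore has bounded variation and a weak limit in $L^2$. The noise term passes to the limit, because the series $\sum_j\int e\,\Delta_jb$ converges uniformly by \eqref{eq:pair}. The other terms are lower semicontinuous. Uniqueness holds since $A$ is injective. The first relation in \eqref{eq:opt} is the optimality condition, and the second follows from it by subadditivity of $J$.
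\end{proof}

Inside $\Omega$ we can invert $N$ and obtain an equation similar to that of denoising.

\begin{lemma}\label{lem:local}
Let $G'\Subset\Omega$ be open, or let $G'=\Omega=\R^2$. For small $\nu$ there is $V\in L^2(\R^2)$ such that
\begin{enumerate}
\item[(a)] $V=\div Z$ with $\|Z\|_\infty\ls C$;
\item[(b)] $|\scal{v-V}{\varphi}|\ls C\nu\TV(\varphi)$ for $\varphi$ supported in a fixed neighbourhood of $\overline{G'}$;
\item[(c)] $\|u+\alpha QV-\ud\|_{L^\infty(G')}\ls C(\sqrt\alpha+\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\chi\in C_c^\infty(\Omega)$ equal to one near $\overline{G'}$, or $\chi=1$ if $\Omega=\R^2$. Put
\[ b':=\sum_{2^jh\ls1}\Delta_jb,\qquad V:=\chi(b'-Ne)/\alpha . \]
Then (b) follows from \eqref{eq:split} and \eqref{eq:pair}. Together with \eqref{eq:opt} and the Sobolev inequality, these also give $|\scal V\varphi|\ls C\TV(\chi\varphi)\ls C\|\nabla\varphi\|_1$ for $\varphi\in C_c^\infty(\R^2)$. So (a) follows from the Hahn--Banach theorem. Finally,
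\[ e+\alpha QV=Q\chi b'+Q(1-\chi)Ne+(I-QN)e . \]
The first term is bounded by $C\nu$, by Proposition \ref{prop:pdo}(ii) and \eqref{eq:split}. The other two operators are smoothing on $G'$, so they contribute at most $C\|e\|_{H^{-s}}$ there.
\end{proof}

We also need De Giorgi's estimate on balls where the dual solution $v$ is small.

\begin{lemma}\label{lem:dg}
Let $r\ls r_\Omega$. Suppose that $|\scal v\varphi|\ls\frac12J(\varphi)$ for all $\varphi\in L^2(\Omega)$ of finite variation that vanish outside $B(x,r)$. Let $k\gs0$, or let $k\in\R$ and $B(x,r)\subset\Omega$. Then
\[
J\big(\zeta(u-k)_+\big)\ls4\int(u-k)_+|\nabla\zeta|\qquad\text{and}\qquad \sup_{B(x,r/2)}(u-k)_+\ls\frac C{r^2}\int_{B(x,r)}(u-k)_+
\]
for all $\zeta\in C_c^\infty(B(x,r);[0,1])$. The same holds for $-u$.
\end{lemma}
\begin{proof}
Put $\phi=(u-k)_+$. By the coarea formula, $|Du|=|D\min(u,k)|+|D\phi|$. Hence \eqref{eq:opt} with $\varphi=\zeta\phi$ gives
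\[ \int|D\phi|\ls\int|D((1-\zeta)\phi)|+\tfrac12J(\zeta\phi). \]
By the product rule, $\int|D((1-\zeta)\phi)|+J(\zeta\phi)\ls\int|D\phi|+2\int\phi|\nabla\zeta|$. This proves the first claim.

For $H>0$ let $r_i=(1+2^{-i})r/2$, $k_i=k+(1-2^{-i})H$ and $Y_i=\int_{B(x,r_i)}(u-k_i)_+$. Use the first claim at level $k_{i+1}$, with a cut-off between the radii $r_{i+1}$ and $r_i$. The inequalities of H\"older, Chebyshev and Sobolev give
\[ Y_{i+1}\ls(2^{i+1}Y_i/H)^{1/2}\,C2^iY_i/r . \]
If $H\gs C'r^{-2}Y_0$ with $C'$ large, induction yields $Y_i\ls8^{-i}Y_0$. Hence $u\ls k+H$ on $B(x,r/2)$.
\end{proof}

\section{Convergence of level-sets}\label{sec:conv}

\begin{definition}
The level-sets of $u$ are $U^{(t)}=\{u\gs t\}$ for $t>0$ and $U^{(t)}=\{u\ls t\}$ for $t<0$. Those of $u_n$ and $\ud$ are $U_n^{(t)}$ and $U_\dagger^{(t)}$. The boundary $\partial E$ of a measurable set is the set of points $x$ with $0<|E\cap B(x,r)|<|B(x,r)|$ for all $r>0$.
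\end{definition}

A ball that meets both $E$ and its complement in positive measure contains a point of $\partial E$, because it is connected.

\begin{definition}
The Hausdorff distance $d_H(E,F)$ is the infimum of the $r>0$ such that $E\subset F+B(0,r)$ and $F\subset E+B(0,r)$.
\end{definition}

\begin{definition}
A set $E$ is \emph{$\kappa$-thick} if, for $x\in\partial E$ and $r\ls\kappa$, the ball $B(x,r)$ contains two balls of radius $\kappa r$, one inside $E$ and one outside $E$ up to null sets.
\end{definition}

Bounded Lipschitz sets are $\kappa$-thick for some $\kappa>0$. Our main results hold for each of the three boundary conditions.

\begin{theorem}\label{th:main}
Let $A$ be elliptic of order $s\in(0,1]$ and of L\'evy type. Let $\ud\in L^\infty\cap\BV$ have compact support in $\Omega$. There is a countable set $T\subset\R$, depending only on $\ud$, with the following property. Let $u_n$ be the minimizers for parameters $\alpha_n\to0$ and noise levels $\delta_n$ such that
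\begin{equation}\label{eq:choice}
\delta_n\big/\alpha_n^{(1+s)/(1+2s)}\to0 ,
\end{equation}
and let $t\notin T$.
\begin{itemize}
\item For deterministic noise,
\begin{equation}\label{eq:main}
|U_n^{(t)}\triangle U_\dagger^{(t)}|\to0\qquad\text{and}\qquad d_H\big(\partial U_n^{(t)},\partial U_\dagger^{(t)}\big)\to0 .
\end{equation}
\item For white noise, \eqref{eq:main} holds in probability with $\partial U_n^{(t)}\cap G$ in place of $\partial U_n^{(t)}$. Here $G$ is any open set with $\supp\ud\subset G\Subset\Omega$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:rate}
Let $A$ be as in Theorem \ref{th:main} and let $\gamma,\kappa>0$. There are $\eta,C>0$ with the following property. If $\ud\in\mathcal C$, $|\ud-t|\gs\gamma$ almost everywhere, and $U_\dagger^{(t)}$ is $\kappa$-thick, then for deterministic noise
\[
d_H\big(\partial U^{(t)},\partial U_\dagger^{(t)}\big)\ls C\alpha^{1/(1+2s)}\qquad\text{whenever }\ \alpha\ls\eta,\quad \delta\ls\eta\,\alpha^{(1+s)/(1+2s)} .
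\]
For white noise and a fixed open set $G$ with $K\subset G\Subset\Omega$, the same holds for $\partial U^{(t)}\cap G$ with probability at least $1-2\alpha$. The smallest admissible $\alpha$ gives, respectively, the rates
\begin{equation}\label{eq:rates}
\delta^{1/(1+s)}\qquad\text{and}\qquad(\sigma^2|\log\sigma|)^{1/(2+2s)} .
\end{equation}
\end{theorem}

\begin{remark}
The source condition forces $\ud$ to be bounded \cite{BIM}, and $\delta=O(\alpha)$ implies \eqref{eq:choice}. So for these operators and compactly supported $\ud$, Theorem \ref{th:main} contains \cite[Theorem 2]{IMS}. It also dispenses with subsequences and with the curvature assumption on $\Omega$ made there. The theorem of \cite{IMS} does apply to all bounded operators. Without a source condition, a restriction on $A$ is unavoidable by Proposition \ref{prop:order}.
\end{remark}

\subsection{Proof of Theorems \ref{th:main} and \ref{th:rate}}
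Both theorems follow from two lemmas, whose proofs we postpone. If $\Omega$ is bounded, $G$ is an open set with $K\subset G\Subset\Omega$. If $\Omega=\R^2$, we put $G=\R^2$.

\begin{lemma}[Local maximum principle]\label{lem:max}
Let $A$ be of L\'evy type. For every $\tau>0$ there are $L\gs1$ and $\eta>0$ such that, for $\ud\in\mathcal C$, $\alpha,\nu\ls\eta$ and $x\in G$,
\begin{equation}\label{eq:max}
\inf_{B(x,Lh)}\ud-\tau\ \ls\ u\ \ls\ \sup_{B(x,Lh)}\ud+\tau\qquad\text{a.e. in }B(x,h).
\end{equation}
Moreover, if $\ud$ is fixed and $\alpha_n,\nu_n\to0$, then $u_n\to\ud$ almost everywhere in $\Omega$.
\end{lemma}

\begin{lemma}\label{lem:bdry}
Let $\Omega$ be bounded, $s\ls1$, and the noise deterministic. There is a compact set $K_1\subset\Omega$ such that $\|u\|_{L^\infty(\Omega\setminus K_1)}\to0$ as $\alpha,\nu\to0$, uniformly in $\ud\in\mathcal C$ and $w$.
\end{lemma}

For deterministic noise on a bounded domain we choose $G\supset K_1$. Then $\partial U^{(t)}\subset G$ once $\alpha$ and $\nu$ are small in terms of $|t|$. So in all cases it suffices to study $\partial U^{(t)}\cap G$. By symmetry we take $t>0$.

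\begin{proof}[Proof of Theorem \ref{th:main}]
Take $K=\supp\ud$, and note that \eqref{eq:choice} means $\nu_n\to0$. For white noise we prove the limits along every sequence of realizations satisfying \eqref{eq:blocks}. They are then uniform on events whose probability tends to one.

Let $F^+(t)$ and $F^-(t)$ be the supports of Lebesgue measure restricted to $\{\ud\gs t\}$ and to $\{\ud<t\}$. Then $\partial U_\dagger^{(t)}=F^+(t)\cap F^-(t)$. For $y\in\mathbb Q^2$, the functions $t\mapsto\min\{1,\dist(y,F^\pm(t))\}$ are monotone. We put in $T$ their discontinuities, the level $0$, and the levels with $|\{\ud=t\}|>0$. For $t\notin T$,
\begin{equation}\label{eq:cont}
\bigcap_{\tau>0}F^+(t-\tau)=F^+(t),\qquad\bigcap_{\tau>0}F^-(t+\tau)=F^-(t).
\end{equation}
Indeed, if $x\notin F^\pm(t)$, some rational $y$ satisfies $|x-y|<\min\{1,\dist(y,F^\pm(t))\}$, and this inequality persists at nearby levels.

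By \eqref{eq:max} with $\tau=t/2$, the sets $U_n^{(t)}$ eventually lie in a fixed ball, also when $\Omega=\R^2$. Convergence almost everywhere therefore gives the first limit in \eqref{eq:main}. It follows that any small ball centred on $\partial U_\dagger^{(t)}$ eventually meets $\partial U_n^{(t)}\cap G$. By compactness of $\partial U_\dagger^{(t)}$, this is one half of the second limit.

For the other half, let $x_n\in\partial U_n^{(t)}\cap G$ converge to $x$ along a subsequence. Both $\{u_n\gs t\}$ and $\{u_n<t\}$ have positive measure in $B(x_n,h_n)$. For each $\tau>0$ and large $n$, \eqref{eq:max} then gives
\[ \dist(x_n,F^+(t-2\tau))\ls Lh_n,\qquad \dist(x_n,F^-(t+2\tau))\ls Lh_n . \]
Let $n\to\infty$ and then $\tau\to0$. By \eqref{eq:cont}, $x\in\partial U_\dagger^{(t)}$. Since the sets $\partial U_n^{(t)}$ are eventually uniformly bounded, this completes the proof.
\end{proof}

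\begin{proof}[Proof of Theorem \ref{th:rate}]
Note that $t\gs\gamma$, and use \eqref{eq:max} with $\tau=\gamma/2$. If $x\in G$ and $B(x,Lh)$ lies in $U_\dagger^{(t)}$, then $B(x,h)$ lies in $U^{(t)}$, up to null sets. The same is true for the complements. So every point of $\partial U^{(t)}\cap G$ is within $Lh$ of $\partial U_\dagger^{(t)}$.

Conversely, let $x\in\partial U_\dagger^{(t)}$. For small $h$, the ball $B(x,Lh/\kappa)$ lies in $G$ and contains a ball of radius $Lh$ of each kind. It therefore meets $\partial U^{(t)}$.
\end{proof}

\subsection{No level-sets near the boundary: proof of Lemma \ref{lem:bdry}}
\begin{proof}[Proof of Lemma \ref{lem:bdry}]
We argue along an arbitrary sequence with $\ud\in\mathcal C$ and $\alpha,\nu\to0$, and omit the index. Thus $\delta=o(h^{1+s})$ and $\alpha h=h^{2+2s}$. By Lemma \ref{lem:energy}, $\|e\|_{H^{-s}}\ls C\sqrt\alpha$ and $\TV(e)\ls C$. Mollification at scale $\ell\ls1$ shows that
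\begin{equation}\label{eq:interp}
\|g\|_1\ls C\ell\TV(g)+C\ell^{-s}\|g\|_{H^{-s}},\qquad g\in L^2(\Omega).
\end{equation}
In particular $\|e\|_1\to0$. Put $X:=\|e\|_{H^{-s-1}}$.

\emph{Step 1: energy near the boundary.} Let $0\ls\zeta\ls1$ vanish near $K$ and satisfy $1-\zeta\in C_c^\infty(\Omega)$. Then $\zeta e=\zeta u$. From \eqref{eq:opt} with $\varphi=\zeta^2u$ we get $\int\zeta^2|Du|\ls C\|\zeta u\|_1+\scal{v}{\zeta^2u}$, where
\[ \alpha\scal{v}{\zeta^2u}=\scal{w}{A(\zeta^2u)}-\|A(\zeta u)\|^2-\scal{[\zeta,N]e}{\zeta u}. \]
The commutator $[\zeta,N]=\zeta N-N\zeta$ has order $-2s-1$. Ellipticity and Young's inequality give
\begin{equation}\label{eq:b1}
\|\zeta u\|_{H^{-s}}^2+\alpha\int\zeta^2|Du|\ls C\big(\delta^2+X^2+\alpha\|\zeta u\|_1\big).
\end{equation}
Apply this first to a cut-off of the same kind that equals one on $\supp\zeta$. With \eqref{eq:sob}, it yields $\TV(\zeta u)\ls CX^2/\alpha+o(1)$. For fixed $R$, \eqref{eq:interp} with $\ell=Rh$ now gives
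\[ \alpha\|\zeta u\|_1\ls CX^2+o(h^{2+2s})+CR^{-s}h^{1+s}\|\zeta u\|_{H^{-s}} . \]
Insert this in \eqref{eq:b1} and use Young's inequality. Since $R$ is arbitrary,
\begin{equation}\label{eq:b2}
\|\zeta u\|_{H^{-s}}^2+\alpha\int\zeta^2|Du|+\alpha\|\zeta u\|_1\ls CX^2+o(h^{2+2s}).
\end{equation}

\emph{Step 2: $X=o(h^{1+s})$.} Let $\chi\in C_c^\infty(\Omega)$. By \eqref{eq:opt}, $\|\alpha\chi v\|_{H^{-1}}\ls C\alpha$. Since $\|b\|_{H^s}\ls C\delta$, we also have $\|\alpha\chi v\|_{H^s}\ls C\sqrt\alpha$. Interpolation gives
\[ \|\alpha\chi v\|_{H^{s-1}}\ls C\alpha^{\frac{2+s}{2+2s}}=Ch^{1+s+\frac s{2+2s}},\qquad\text{hence}\qquad\|\chi Ne\|_{H^{s-1}}=o(h^{1+s}). \]
Suppose that $X\gs ch^{1+s}$ along a subsequence, and put $\hat e=e/X$. By \eqref{eq:b2}, $\zeta\hat e$ is bounded in $H^{-s}$. If $\chi=1$ near $\supp(1-\zeta)$, then
\[ (1-\zeta)\hat e=(1-\zeta)Q\chi N\hat e+S\hat e\qquad\text{with }S\in\Psi^{-\infty}, \]
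and the first term tends to zero in $H^{-s-1}$. By Rellich's theorem, a subsequence of $\hat e$ converges in $H^{-s-1}$ to some $e_*\in H^{-s}$. This limit is nonzero, is supported in $\overline\Omega$, and satisfies $Ne_*=0$ in $\Omega$. As $\Omega$ is Lipschitz, $e_*$ is a limit in $H^{-s}$ of functions in $C_c^\infty(\Omega)$ \cite[Theorem 3.29]{McL}. So $c\|e_*\|_{H^{-s}}^2\ls\scal{Ne_*}{e_*}=0$, a contradiction.

\emph{Step 3: the uniform bound.} Put $F:=\zeta v=(\zeta b-N(\zeta u)-[\zeta,N]e)/\alpha$, a function on $\R^2$. By Step 2, \eqref{eq:b2} and \eqref{eq:sob},
\[ \|F\|_{H^s}=o(h^{-s}),\qquad\|\zeta^2u\|_2=o(h). \]
Let $K_1\subset\Omega$ be a compact neighbourhood of $\supp(1-\zeta)$, and let $x\in\Omega\setminus K_1$. For small $h$ we have $\zeta=1$ on $B(x,h)$. As $\Omega$ is Lipschitz, there is $\rho\in C_c^\infty(\Omega\cap B(x,h))$ with $\int\rho=1$, $0\ls\rho\ls Ch^{-2}$ and $\TV(\rho)\ls C/h$. Then $|\int F\rho|\ls C/h$ by \eqref{eq:opt}. Since $s\ls1$,
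\[ \Big\|F-\int F\rho\Big\|_{L^2(B(x,h))}\ls C\sup_{|y|\ls2h}\|F(\cdot+y)-F\|_2\ls Ch^s\|F\|_{H^s}=o(1). \]
Hence $\|v\|_{L^2(B(x,\theta h))}\ls C\theta+o(1)$ for $\theta\ls1$. For a small fixed $\theta$, Lemma \ref{lem:dg} applies with $r=\theta h$ and $k=0$. It gives $\sup_{B(x,r/2)}|u|\ls Cr^{-1}\|\zeta^2u\|_2=o(1)$, uniformly in $x$.
\end{proof}

\section{The maximum principle: proof of Lemma \ref{lem:max}}\label{sec:max}
We first prove an exact maximum principle for a model problem in the plane, and then transfer it by blow-up.

\subsection{The model problem}
Let $q_0$ be even, homogeneous of degree $2s$, and smooth away from the origin. For $\varphi\in C_c^\infty(\R^2)$ we have $q_0(\D)\varphi\in W^{1,1}$, so $q_0(\D)$ acts on bounded functions by duality.

\begin{definition}
A triple $(\bar u,\bar v,\bar g)$ is an \emph{entire solution} for $q_0$ if $\bar u\in L^\infty\cap\BV_{\mathrm{loc}}$, $\bar g\in L^\infty$, $\bar v\in C_*^{2s}\cap H^{2s}_{\mathrm{loc}}$, and
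\begin{equation}\label{eq:entire}
\bar u+q_0(\D)\bar v=\bar g\ \text{ in }\R^2,\qquad |D\bar u|(B)\ls|D(\bar u-\varphi)|(B)+\int\bar v\varphi
\end{equation}
for all balls $B$ and all $\varphi\in L^\infty\cap\BV$ with compact support in $B$.
\end{definition}

\begin{prop}\label{prop:max}
Let $0<s\ls1$ and $q_0(\xi)=\int_{\mathbb S^1}|\xi\cdot\omega|^{2s}\dd\mu(\omega)$ with $\mu\gs0$. Then every entire solution satisfies $\inf\bar g\ls\bar u\ls\sup\bar g$.
\end{prop}
\begin{proof}
By symmetry we only prove the upper bound. Let $\tau>0$, $k=\sup\bar g+\tau$ and $\phi=(\bar u-k)_+$. For $R\gs1$ put
\[ m(R):=\sup_{y_0\in\R^2}\int_{B(y_0,R)}\phi<\infty . \]
By covering, $m(3R)\ls Cm(R)$. Since $|D\bar u|=|D\min(\bar u,k)|+|D\phi|$, the inequality in \eqref{eq:entire} also holds with $\phi$ in place of $\bar u$. Testing it with $\zeta\phi$, for a cut-off $\zeta$, gives $\int\zeta|D\phi|\ls\int\phi\,(|\nabla\zeta|+\zeta|\bar v|)$. Therefore
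\begin{equation}\label{eq:tvm}
|D\phi|(B)\ls Cm(R)\qquad\text{for }B:=B(y_0,2R)\text{ and every }y_0 .
\end{equation}

\emph{Step 1: inner variations.} Take $\theta\in C_c^\infty(B;[0,1])$ with $\theta=1$ on $B(y_0,R)$ and $|\nabla\theta|\ls2/R$. For $\omega\in\mathbb S^1$ and $|t|\ls R/4$, the map $\Phi_t(y)=y+t\theta(y)\omega$ is a diffeomorphism of $B$ with Jacobian $1+t\partial_\omega\theta$. Put $\phi_t=\phi\circ\Phi_t^{-1}$ and write $D\phi=\mathbf n|D\phi|$. By change of variables,
\[ |D\phi_t|(B)=\int_B|(\operatorname{cof}\nabla\Phi_t)\mathbf n|\dd|D\phi|=\int_B|\mathbf n+t\mathbf a|\dd|D\phi| , \]
where $\mathbf a=\operatorname{cof}(\omega\otimes\nabla\theta)\mathbf n$ satisfies $|\mathbf a|\ls2/R$. Note that $|\mathbf n+t\mathbf a|+|\mathbf n-t\mathbf a|\ls2+t^2|\mathbf a|^2$. Compare $\phi$ with $\phi_t$ and with $\phi_{-t}$, add the two inequalities, and use \eqref{eq:tvm}:
\[ \int_B\bar v\,(\phi_t+\phi_{-t}-2\phi)\ls Ct^2R^{-2}m(R). \]
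Write $\Gamma_z\bar v(y):=\bar v(y+z)+\bar v(y-z)-2\bar v(y)$. After a change of variables, the left-hand side is
\[ \int_B\phi(y)\Big[\Gamma_{t\theta(y)\omega}\bar v(y)+t\,\partial_\omega\theta(y)\big(\bar v(\Phi_t(y))-\bar v(\Phi_{-t}(y))\big)\Big]\dd y . \]
Since $\bar v\in C_*^{2s}$ and $s\ls1$, we have $|\bar v(y)-\bar v(y')|\ls C|y-y'|^s$. Hence
\begin{equation}\label{eq:second}
\int_B\phi\;\Gamma_{t\theta\omega}\bar v\ \ls\ Cm(R)\cdot
\begin{cases}t^2R^{-2}+t^{1+s}R^{-1},&0<t\ls R/4,\\ 1,&t>R/4,\end{cases}
\end{equation}
where the second line only uses the boundedness of $\bar v$.

\emph{Step 2: integration in $t$ and $\omega$.} We claim that
\begin{equation}\label{eq:key}
-\int\phi\,\theta^{2s}\,q_0(\D)\bar v\ls CR^{-s}m(R).
\end{equation}
Let $s=1$, so that $q_0(\D)=-\int\partial_\omega^2\dd\mu(\omega)$. As $t\to0$,
\[ t^{-2}\Gamma_{t\theta\omega}\bar v=\theta^2\int_{-1}^1(1-|\varrho|)\,(\partial_\omega^2\bar v)\circ\Phi_{\varrho t}\dd\varrho\ \longrightarrow\ \theta^2\partial_\omega^2\bar v\quad\text{in }L^2(B), \]
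and \eqref{eq:key} follows from \eqref{eq:second}.

Let $s<1$. Split $\bar v$ into a function in $H^{2s}$ and a bounded function vanishing near $\overline B$. Plancherel's theorem and dominated convergence give two facts. First, $\|\Gamma_{t\omega}\bar v\|_{L^2(B)}=o(t^{2s})$ as $t\to0$, uniformly in $\omega$. Second, for some $c_s>0$,
\[ -q_0(\D)\bar v=c_s\lim_{\eps\to0}\int_{\mathbb S^1}\int_\eps^\infty\Gamma_{t\omega}\bar v\,\frac{\dd t}{t^{1+2s}}\dd\mu(\omega)\qquad\text{in }L^2(B). \]
Where $\theta>0$, a substitution gives
\[ \int_\eps^\infty\Gamma_{t\theta\omega}\bar v\,\frac{\dd t}{t^{1+2s}}=\theta^{2s}\int_\eps^\infty\Gamma_{t\omega}\bar v\,\frac{\dd t}{t^{1+2s}}+\theta^{2s}\int_{\eps\theta}^\eps\Gamma_{t\omega}\bar v\,\frac{\dd t}{t^{1+2s}} . \]
Where $\theta=0$, the left-hand side vanishes. In the last integral $\theta\ls t/\eps$. So the last term is bounded in absolute value by $\eps^{-2s}\int_0^\eps|\Gamma_{t\omega}\bar v|\,t^{-1}\dd t$, which tends to zero in $L^2(B)$ uniformly in $\omega$. Integrate \eqref{eq:second} against $t^{-1-2s}\dd t\dd\mu$ over $t>\eps$ and let $\eps\to0$. The right-hand side is at most $C(R^{-2s}+R^{-s})m(R)$, which proves \eqref{eq:key}.

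\emph{Step 3: conclusion.} On $\{\phi>0\}$ we have $-q_0(\D)\bar v=\bar u-\bar g\gs\tau$. Taking the supremum over $y_0$ in \eqref{eq:key} gives $\tau m(R)\ls CR^{-s}m(R)$, with $C$ independent of $R$. Thus $m(R)=0$ for large $R$, and $\bar u\ls\sup\bar g+\tau$.
\end{proof}

\subsection{Blow-up of the minimizers}
The next lemma holds for every order $s>0$. Let $G'$ be as in Lemma \ref{lem:local}.

\begin{lemma}\label{lem:blow}
Let $\ud_n\in\mathcal C$ and $\alpha_n,\nu_n\to0$. Given points $x_n$ and numbers $\lambda_n\gs1$, put
\[ r_n=(\alpha_n/\lambda_n)^{1/(1+2s)},\qquad\bar u_n=\lambda_n^{-1}u_n(x_n+r_n\,\cdot),\qquad\bar g_n=\lambda_n^{-1}\ud_n(x_n+r_n\,\cdot). \]
Suppose that $B(x_n,R_nr_n)\subset G'$ and $|\bar u_n|,|\bar g_n|\ls\Lambda$ on $B(0,R_n)$, where $R_n\to\infty$. Then there is $C_1=C_1(\Lambda)$ such that, for each $y\in\R^2$, all large $n$ and all $k\in\R$,
\begin{equation}\label{eq:sup}
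\sup_{B(y,1)}(\bar u_n-k)_\pm\ls C_1\int_{B(y,2)}(\bar u_n-k)_\pm .
\end{equation}
Along a subsequence, $\bar u_n\to\bar u$ in $L^1_{\mathrm{loc}}$, $\bar g_n\to\bar g$ weakly-$*$, and $q(x_n,\cdot)\to q_0$. Moreover, there is $\bar Z\in L^\infty$ such that $(\bar u,\div\bar Z,\bar g)$ is an entire solution for $q_0$.
\end{lemma}
\begin{proof}
Take $V_n=\div Z_n$ from Lemma \ref{lem:local}. Put $\bar Z_n=Z_n(x_n+r_n\,\cdot)$ and $\bar v_n=\div\bar Z_n=r_nV_n(x_n+r_n\,\cdot)$. Let $\tilde q$ be the symbol of $Q$, and let $Q_n$ have the symbol $q_n(y,\xi)=r_n^{2s}\tilde q(x_n+r_ny,\xi/r_n)$. By Lemma \ref{lem:local}(c),
\begin{equation}\label{eq:resc}
\|\bar u_n+Q_n\bar v_n-\bar g_n\|_{L^\infty(B(0,R_n))}\to0 .
\end{equation}

\emph{Bounds.} By Lemma \ref{lem:local}(a), $\|\Delta_jV_n\|_\infty\ls C2^j$. Summing Proposition \ref{prop:pdo}(ii) over $2^j\ls4\rho/r_n$ and rescaling, we obtain
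\begin{equation}\label{eq:low}
\|Q_n\psi(\D/\rho)\bar v_n\|_\infty\ls C\rho^{1+2s}\qquad\text{for }\rho\gs r_n .
\end{equation}
For fixed $\rho$, the symbols of $P_{n,\rho}:=Q_n(1-\psi(\D/\rho))$ are bounded in $S^{2s}$. For large $n$ they are uniformly elliptic on $|\xi|\gs2\rho$. By \eqref{eq:resc} and \eqref{eq:low}, $|P_{n,1}\bar v_n|\ls C(\Lambda)$ on $B(0,R_n)$. Also, $\bar v_n$ is bounded in $C_*^{-1}$. Proposition \ref{prop:pdo}(iii) therefore bounds $\bar v_n$ in $C_*^{2s}(B(y,1))$ and in $H^{2s}(B(y,1))$ by $C(\Lambda)$, for all $|y|\ls R_n-2$.

In particular, $\|V_n\|_{L^2(B(x_n+r_ny,\theta r_n))}\ls C(\Lambda)\theta$ for such $y$ and $\theta\ls1$. In view of Lemma \ref{lem:local}(b), Lemma \ref{lem:dg} applies on these balls for a small $\theta=\theta(\Lambda)$ and large $n$. Its second claim gives \eqref{eq:sup}. Its first claim, at the level $-\Lambda\lambda_n$, bounds $\bar u_n$ in $\BV_{\mathrm{loc}}$. Thus, along a subsequence, $\bar u_n$ and $\bar g_n$ converge as stated, $\bar Z_n\to\bar Z$ weakly-$*$, and $\bar v_n\to\bar v=\div\bar Z$ locally uniformly, with $\bar v\in C_*^{2s}\cap H^{2s}_{\mathrm{loc}}$. We may also assume that $q(x_n,\cdot)\to q_0$ smoothly on $\mathbb S^1$.

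\emph{The equation.} The symbols of $P_{n,\rho}$ converge pointwise to $q_0(\xi)(1-\psi(\xi/\rho))$. For $\varphi\in C_c^\infty$, Proposition \ref{prop:pdo}(iv) and the convergence of $\bar Z_n$ give
\[ \scal{P_{n,\rho}\bar v_n}{\varphi}\to\scal{\bar v}{q_0(\D)(1-\psi(\D/\rho))\varphi}. \]
Now let $\rho\to0$, using \eqref{eq:low} and the bound $\|q_0(\D)\psi(\D/\rho)\varphi\|_1\ls C\rho^{2s}\|\varphi\|_1$. Then \eqref{eq:resc} becomes the equation in \eqref{eq:entire}.

\emph{Minimality.} Let $\varphi$ be as in \eqref{eq:entire}, and let $\zeta\in C_c^\infty(B;[0,1])$ equal one near $\supp\varphi$. Test the rescaled form of \eqref{eq:opt} with $\varphi_n=\zeta(\bar u_n-\bar u)+\varphi$. By Lemma \ref{lem:local}(b),
\[ \int\zeta|D\bar u_n|\ls\int\zeta|D(\bar u-\varphi)|+\int|\bar u_n-\bar u||\nabla\zeta|+\int\bar v_n\varphi_n+C\nu_n\TV(\varphi_n). \]
Since $\TV(\varphi_n)$ is bounded, lower semicontinuity gives the inequality in \eqref{eq:entire}.
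\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Lemma \ref{lem:max}]
Choose $G\Subset G'\Subset\Omega$, or $G'=\R^2$ in the full space case. Integrating \eqref{eq:levy} over $\xi\in\mathbb S^1$ shows that the masses of the $\mu_x$ are bounded. So Proposition \ref{prop:max} applies to every limit $q_0$ in Lemma \ref{lem:blow}. Consider any sequence with $\ud_n\in\mathcal C$ and $\alpha_n,\nu_n\to0$.

We first show that the $u_n$ are eventually uniformly bounded near $\overline G$. Put
\[ d(x)=\min\{1,\dist(x,\R^2\setminus G')\},\qquad M_n=\|d^{1+2s}u_n\|_\infty . \]
For each fixed large $n$, the $L^2$ norm of $V_n$ is small on all balls of some small radius. Hence $M_n<\infty$, by Lemmas \ref{lem:local}(b) and \ref{lem:dg}.

Suppose that $M_n\to\infty$ along a subsequence. Choose Lebesgue points $x_n$ of $u_n$ such that $\lambda_n:=|u_n(x_n)|$ satisfies $d(x_n)^{1+2s}\lambda_n\gs M_n/2$. Then $\lambda_n\to\infty$ and $d(x_n)/r_n\to\infty$. Moreover, $|u_n|\ls2^{2+2s}\lambda_n$ on $B(x_n,d(x_n)/2)$. Lemma \ref{lem:blow} produces an entire solution with $\bar g=0$, and $\bar u=0$ by Proposition \ref{prop:max}. This contradicts \eqref{eq:sup} with $k=0$, because $|\bar u_n(0)|=1$. So $M_n$ is bounded, and Lemma \ref{lem:blow} applies with $\lambda_n=1$, $r_n=h_n$ and arbitrary $x_n\in G$.

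Suppose that for some $\tau$ the upper bound in \eqref{eq:max} fails for every choice of $L$ and $\eta$. Then there are a sequence as above, points $x_n\in G$ and numbers $L_n\to\infty$ such that
\[ \sup_{B(x_n,h_n)}u_n>k_n+\tau,\qquad k_n:=\sup_{B(x_n,L_nh_n)}\ud_n . \]
We may assume $k_n\to k$. The blow-up at $x_n$ has $\bar g\ls k$, hence $\bar u\ls k$. By \eqref{eq:sup}, $\sup_{B(0,1)}(\bar u_n-k)_+\to0$ along the subsequence, a contradiction. The lower bound is symmetric.

Finally, fix $\ud$, and let $x\in G$ be a Lebesgue point of $\ud$ and of all the $u_n$. Every blow-up at $x_n=x$ has $\bar g\equiv\ud(x)$, hence $\bar u\equiv\ud(x)$. By \eqref{eq:sup}, $u_n(x)\to\ud(x)$. Since $G$ is arbitrary, $u_n\to\ud$ almost everywhere in $\Omega$.
\end{proof}

\section{Examples and discussion}\label{sec:ex}

\subsection{The linear and circular Radon transforms}
Let $\Omega$ be bounded, and let $A$ be the Radon transform with $\Sigma=\mathbb S^1\times\R$. Then $A^*A$ is convolution with $2/|x|$, whose symbol is $4\pi/|\xi|$ \cite{Nat}. This gives the lower bound in Definition \ref{def:ell} with $s=1/2$. Cutting off the kernel smoothly outside $\Omega-\Omega$ gives an admissible operator $N=N_0$ with $q=|\xi|/4\pi$.

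The circular Radon transform of \cite[Section 5.1]{IMS} is
\[ Au(z,t)=t\int_{\mathbb S^1}u(z+t\omega)\dd\omega,\qquad(z,t)\in\mathbb S^1\times(0,2),\qquad\Omega\Subset B(0,1). \]
The bound $\|Au\|\gs c\|u\|_{H^{-1/2}}$ is in \cite[Propositions 3.80 and 3.81]{SGGHL}. For $x\ne y$ in $B(0,1)$, put $m=(x+y)/2$ and $\omega=(x-y)/|x-y|$. Let $z_\pm$ be the two points of $\mathbb S^1$ equidistant from $x$ and $y$. Since $|x-z|^2-|y-z|^2=2(m-z)\cdot(x-y)$, the normal operator $N_1$ on $B(0,1)$ has the kernel
\[ \int_{\mathbb S^1}\delta_0\big(|x-z|-|y-z|\big)\dd z=\frac1{|x-y|}\sum_\pm\frac{\big(|m-z_\pm|^2+|x-y|^2/4\big)^{1/2}}{\big(1-(m\cdot\omega)^2\big)^{1/2}}, \]
where $\delta_0$ is the Dirac mass. The sum is a smooth function of $(m,\omega,|x-y|^2)$. It equals $2$ when the last variable vanishes, because the chord $[z_-,z_+]$ has length $2(1-(m\cdot\omega)^2)^{1/2}$. So $N_1$ is locally in $\Psi^{-1}$, with the same principal symbol as $N_0$. We may take $N=\chi N_1\chi+(1-\chi^2)N_0$, where $\chi\in C_c^\infty(B(0,1))$ equals one on $\Omega$.

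Both transforms are therefore of L\'evy type with $s=1/2$. Condition \eqref{eq:choice} reads $\delta^{4/3}/\alpha\to0$, and the rates \eqref{eq:rates} are $\delta^{2/3}$ and $(\sigma^2|\log\sigma|)^{1/3}$.

\subsection{Deblurring and the critical order}
The convolution $A=(1-\Delta)^{-s/2}$, with $\Sigma=\R^2$, is elliptic of order $s$ with $q=|\xi|^{2s}$. Theorem \ref{th:main} applies to it for $s\ls1$. For $s>1$ its conclusion is false, for this and every other elliptic operator.

The counterexamples use the following observation. If $U_\dagger^{(t)}$ is null in a ball $B$, then \eqref{eq:main} forces $U_n^{(t)}$ to be null in the concentric ball $\frac12B$ for large $n$.

\begin{prop}\label{prop:order}
Let $A$ be elliptic of order $s>1$, and let $w=0$. Suppose that on a ball $B\Subset\Omega$ centred at the origin, $\ud\in\mathcal C$ is the characteristic function of the cusp $\{x_2>0,\ |x_1|<x_2^2\}$. Then there is $\tau>0$ such that, for all small $\alpha$, we have $u\notin[-\tau,1+\tau]$ on a subset of $\frac12B$ of positive measure. Consequently, along every sequence $\alpha_n\to0$, \eqref{eq:main} fails on an interval of levels.
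\end{prop}
\begin{proof}
Otherwise $-o(1)\ls u_n\ls1+o(1)$ on $\frac12B$ for some $\alpha_n\to0$. Let $a=\min\{1/2,1/(18C_1)\}$ with $C_1=C_1(2)$. Apply Lemma \ref{lem:blow} with $\lambda_n=1$ at the points $(0,\sqrt{ah_n})$. In the limit, $0\ls\bar u\ls1$, and $\bar g$ is the characteristic function of the strip $\{|y_1|<a\}$.

Put $p(y)=y_1^2-a^2$, so that $(\bar u-\bar g)p\gs0$. Let $\chi\in C_c^\infty$ be nonnegative and equal to one on $B(0,1)$. Since $\bar u-\bar g=-q_0(\D)\div\bar Z$, scaling gives, for $R\gs1$,
\begin{equation}\label{eq:moment}
\int_{B(0,R)}|\bar u-\bar g|\,|p|\ls\|\bar Z\|_\infty\big\|\nabla q_0(\D)\big(p\,\chi(\cdot/R)\big)\big\|_1\ls CR^{3-2s}.
\end{equation}
On the other hand, $\int_{B(y,2)}|\bar u-\bar g|\gs a$ for every $y$ on the axis of the strip. If not, then $\int_{B(y,2)}\bar u\ls9a$, and the limit of \eqref{eq:sup} gives $\bar u\ls1/2$ on $B(y,1)$. The strip has area at least $2a$ in that ball, which is a contradiction.

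Since $|\bar u-\bar g|\ls1$ and $p\ne0$ almost everywhere, it follows that $\int_{B(y,2)}|\bar u-\bar g||p|\gs c(a)>0$ for all such $y$. So the left-hand side of \eqref{eq:moment} is at least $cR$ for large $R$. This is impossible, because $3-2s<1$.
\end{proof}

\subsection{Necessity of the parameter choice}
Condition \eqref{eq:choice} is needed for each individual $\ud$. For white noise, this includes the logarithm in the definition of $\delta$.

\begin{prop}\label{prop:choice}
Let $A$ be elliptic, and let $\ud\in\mathcal C$ vanish on a ball $B\Subset\Omega$. Let $\alpha_n\to0$ and $\nu_n\gs\nu_0>0$. Then there is $\tau>0$ such that $\|u_n\|_{L^\infty(\frac12B)}\gs\tau$ for large $n$. This holds for suitable deterministic noise, and with probability tending to one for white noise. Hence, for each $t\in(0,\tau)$, \eqref{eq:main} fails at $t$ or at $-t$.
\end{prop}
\begin{proof}
Take $0\ne\varphi_0\in C_c^\infty(B(0,1))$ and a large integer $k$. Put $r=Rh$, with $R$ to be fixed. Choose $m\gs cr^{-2}$ functions $\varphi_i=(\partial_1^k\varphi_0)((\cdot-x_i)/r)$ with disjoint supports in $\frac18B$. Scaling gives $\|A\varphi_i\|\ls Cr^{1+s}$. For $i\ne i'$, both $\|A\varphi_i\|$ and $\|A(\varphi_i-\varphi_{i'})\|$ are at least $c\|\varphi_i\|_2^2/\|\varphi_i\|_{H^s}\gs cr^{1+s}$. Therefore
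\[ \max_i\scal{b}{\varphi_i}\gs c\,\delta r^{1+s}. \]
This holds for $w=\delta A\varphi_1/\|A\varphi_1\|$. For white noise it holds with probability tending to one, by Proposition \ref{prop:gauss}(i).

We have $\|\Delta_j\varphi_i\|_1\ls Cr^2\min\{1,(2^jr)^k\}$, so Proposition \ref{prop:pdo}(ii) gives $\|N\varphi_i\|_1\ls Cr^{2+2s}$. If $\chi\in C_c^\infty(\frac12B)$ equals one on $\frac14B$, then $\|(1-\chi)N\varphi_i\|_{H^s}\ls C\|\varphi_i\|_{H^{-k}}\ls Cr^k$. By Lemma \ref{lem:energy},
\[ \scal b{\varphi_i}=\scal{e}{N\varphi_i}+\alpha\scal v{\varphi_i}\ls C\big(r^{2+2s}\|u\|_{L^\infty(\frac12B)}+r^k\alpha^{-3/s}+\alpha r\big). \]
Divide by $r^{2+2s}$. If $k$ is large in terms of $s$, we obtain
\[ \|u\|_{L^\infty(\frac12B)}\gs c\nu_0R^{-1-s}-CR^{-1-2s}-o(1). \]
It remains to fix $R$ large.
\end{proof}

\subsection{Optimality of the rate}
The lower bound uses the usual local perturbations of an edge, as in \cite{KT}.

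\begin{prop}
Let $A$ be elliptic of order $s\ls1$. Suppose that $K$ has nonempty interior, $M$ is large and $\kappa$ is small. For any method of estimating $\partial E$ from $A1_E+w$, the worst Hausdorff error over $\kappa$-thick sets $E$ with $1_E\in\mathcal C$ is at least a constant times \eqref{eq:rates}, at small noise levels. For white noise, this error occurs with probability at least $1/2$.
\end{prop}
\begin{proof}
Let $E_0$ be a square in the interior of $K$ with horizontal top side. Fix $0\neq g\in C_c^\infty(-1,1)$ with $\int g=0$. Obtain $E_i$ by adding $rg((x_1-a_i)/r)$ to the height of the top side, where the $a_i$ are $m\gs c/r$ points spaced by $4r$ in its middle third. For small $r$ these sets are admissible, and their boundaries are at mutual Hausdorff distance at least $cr$. The function $1_{E_i}-1_{E_0}$ is a translated dilate of a fixed bounded function with compact support and mean zero. Hence $\|A(1_{E_i}-1_{E_0})\|\ls Cr^{1+s}$.

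For deterministic noise, choose $r$ with $Cr^{1+s}=\delta$. Then the data $A1_{E_0}$ may come from $E_0$ or from $E_1$. For white noise, choose $r^{2+2s}=c\sigma^2|\log\sigma|$ with $c$ small, and apply Proposition \ref{prop:gauss}(ii).
\end{proof}

\begin{remark}
Three questions are not settled here. The first is the behaviour near $\partial\Omega$ for white noise, or when $\supp\ud$ reaches $\partial\Omega$. The second is whether \eqref{eq:levy} is needed when $s\ls1$. The third is the case of unbounded $\ud$.
\end{remark}

\appendix
\section{Auxiliary results}

\begin{prop}[Pseudodifferential calculus; {\cite[Section 18.1]{Hor}, \cite[Chapter VI]{Ste}, \cite[Chapter 13]{Tay}}]\label{prop:pdo}
Let $P=p(x,\D)\in\Psi^m$. The bounds below are uniform over bounded families of symbols, with common ellipticity constants in (iii).
\begin{enumerate}
\item[(i)] $P$ maps $H^t$ to $H^{t-m}$ and $C_*^t$ to $C_*^{t-m}$ for all $t$. If $\chi_1,\chi_2$ are bounded with all their derivatives, then $[\chi_1,P]\in\Psi^{m-1}$. If their supports are at positive distance, then $\chi_1P\chi_2\in\Psi^{-\infty}$.
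\item[(ii)] $\|P\Delta_jg\|_r\ls C2^{mj}\|\Delta_jg\|_r$ for $1\ls r\ls\infty$ and $j\gs0$.
\item[(iii)] If $|p(x,\xi)|\gs c|\xi|^m$ for $|\xi|\gs C$, there is $E\in\Psi^{-m}$ with $EP-I\in\Psi^{-\infty}$. With (i), this gives for $m>0$
\[ \|g\|_{C_*^m(B(y,1))}+\|g\|_{H^m(B(y,1))}\ls C\big(\|Pg\|_{L^\infty(B(y,2))}+\|g\|_{C_*^{-1}}\big). \]
\item[(iv)] If $p_n$ is bounded in $S^m$ and $p_n\to p$ pointwise, then the transposes satisfy $p_n(x,\D)^{\mathsf T}\varphi\to P^{\mathsf T}\varphi$ in the Schwartz space, for every Schwartz function $\varphi$.
\end{enumerate}
\end{prop}

\begin{prop}[See \cite{GN}]\label{prop:gauss}
\leavevmode
\begin{enumerate}
\item[(i)] (Sudakov's bound and Gaussian concentration.) Let $X_1,\dots,X_m$ be centred and jointly Gaussian, with $\mathbb E(X_i-X_j)^2\gs a^2$ for $i\ne j$ and $\mathbb EX_i^2\ls Ca^2$. Then $\max_iX_i\gs ca\sqrt{\log m}$ with probability tending to one, as $m\to\infty$ with $C$ fixed.
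\item[(ii)] (Fano's inequality.) Let $m\gs16$, and let $f_1,\dots,f_m\in L^2(\Sigma)$ satisfy $\|f_i-f_j\|^2\ls\frac12\sigma^2\log m$. Any rule that guesses $i$ from $f_i+w$, with $w$ white noise of variance $\sigma^2$, errs with probability at least $1/2$ for some $i$.
\end{enumerate}
\end{prop}

\end{document}
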